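\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{The Imbalance of the Two Bayesian Errors\\ under Exchangeable Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Gaussian hypothesis is tested against an isotropic Cauchy one, the two error probabilities of the optimal Bayesian detector differ by a factor $\ln n$. We show that this is an instance of a law that contains no model constants. Let $P_e$ and $P_F$ be the probabilities of error and of false alarm, and let $\rho_n$ be the ratio of the contributions of false alarms and misses to $P_e$. Whenever $P_e$ vanishes subexponentially,
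\[
\sum_{i\le n}\frac{\rho_i}{i}\,\ln\frac1{P_F(i)}\;\sim\;\ln\frac1{P_e(n)} .
\]
This holds for every isotropic alternative to a Gaussian null, for every exchangeable alternative on a finite alphabet, and for mixtures over exponential families, with no regularity of the mixing measure. Moreover, $\rho_n$ has a limit if and only if $\ln(1/P_e)$ is regularly varying, and the limit is the index of variation. In infinite dimension we prove a one-sided version for all mixtures with bounded likelihood ratios, and we show that it can fail for unbounded ones.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ detector} choosing between two laws for $n$ observations can err in two ways. If the observations are Independent and Identically Distributed (IID) under both laws, with a common support, the optimal Bayesian detector treats these errors alike. Both decay exponentially, at a rate given by the Chernoff information~\cite{chernoff,efron}.

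Fahs, Abou-Faycal and Issa~\cite{fahs} found a different behavior when IID Gaussian observations are tested against isotropic Cauchy ones. The probability of a miss is of order $\sqrt{\ln n/n}$, and that of a false alarm is smaller by a factor of order $\ln n$. They met the same factor in a Beta-Binomial example and postulated that correlation is responsible for the asymmetry. This raises two questions:
\begin{enumerate}
\item For which correlated alternatives do the two errors decay at different rates?
\item What determines the size of the gap between them?
\end{enumerate}

Both examples are mixtures of IID laws, that is, exchangeable processes. When the mixing measure has a density that behaves like a power near the null, the asymptotics of the Bayes risk and the dominance of the miss go back to Rubin and Sethuraman~\cite{rubin} and to Johnson and Truax~\cite{jt74,jt78}; see~\cite{datta} for a recent treatment. These works, which are the closest to ours, locate the decision boundary by expanding the likelihood ratio. A general mixing measure may be discrete, singular or very thin near the null, and no such expansion is then available. Nonlinear exponents under the Neyman-Pearson criterion are studied in~\cite{clarke,fahs2}.

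We answer both questions for arbitrary mixing measures, by relating the two errors to each other without computing either one. Our findings are as follows.
\begin{itemize}
\item[$\bullet$] First, in finite dimension the ratio of the two errors obeys a sum rule that involves neither the model, nor its dimension, nor the mixing measure. In an averaged sense, the ratio is the logarithmic derivative of the error exponent with respect to $\ln n$. For an exponent $c\ln n$ this derivative is $1/\ln n$ whatever $c$ is, which explains the factor found in~\cite{fahs}.
\item[$\bullet$] Second, in the same setting the ratio vanishes if and only if the exponent is slowly varying. Correlation alone does not suffice: among isotropic alternatives with subexponential error, the ratio can converge to any number in $(0,1)$.
\item[$\bullet$] Third, slow decay forces the asymmetry for most $n$ even in infinite dimension and on arbitrary alphabets, provided that the likelihood ratio of one observation is bounded.
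\end{itemize}

Section~\ref{sec:PF} describes the setting. The three theorems and some examples are in Section~\ref{sec:main}, the proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:con} concludes. The appendices contain a local limit argument, an extension to smooth families and a counterexample.

\paragraph*{Notations}
We write $f\sim g$ if $f/g\to1$, and we use $o$, $O$ and $\Theta$ in their usual sense. The letters $c,C$ denote positive constants that may change from line to line. The Euclidean norm is $|\cdot|$, and $\Ex$ is expectation under the null hypothesis. A positive sequence $(a_n)$ is regularly varying with index $\varrho$ if $a_{\lfloor\lambda n\rfloor}/a_n\to\lambda^{\varrho}$ for all $\lambda>0$, and slowly varying if $\varrho=0$.

\section{Problem Formulation}
\label{sec:PF}
Let $P$ be a probability law on an alphabet $\mathcal Y$, and let $\Pi$ be a probability measure on the set of laws on $\mathcal Y$. The hypotheses are
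\[
\left\{\begin{array}{ll}
H_0: & {\bf Y}^n \text{ has law } P^n,\\[2pt]
H_1: & {\bf Y}^n \text{ has law } Q_n=\int G^n\,\Pi(dG),
\end{array}\right.
\]
with fixed prior probabilities $\pi_0,\pi_1>0$. We use the Maximum A Posteriori (MAP) detector, with ties broken arbitrarily. Its probabilities of false alarm, miss and error are $P_F(n)$, $P_M(n)=1-P_D(n)$ and $P_e(n)=\pi_0P_F(n)+\pi_1P_M(n)$. We study the \emph{imbalance} and the \emph{exponent},
\[
\rho_n=\frac{\pi_0P_F(n)}{\pi_1P_M(n)}
\qquad\text{and}\qquad
E_n=\ln\frac1{P_e(n)},
\]
in the subexponential case
\begin{equation}
E_n\to\infty,\qquad E_n=o(n).\label{eq:subexp}
\end{equation}

Let $T:\mathcal Y\to\Reals^d$ have zero mean and identity covariance under $P$, and let $\psi(\theta)=\ln\Ex e^{\theta\cdot T}$ be finite near $0$. For $m$ near $0$, define $\theta=\theta(m)$ by $\nabla\psi(\theta)=m$, and let $P_m=e^{\theta\cdot T-\psi(\theta)}P$. Call a finite measure $\Pi''$ on laws \emph{remote} if there are events $\mathcal A_n$ such that
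\[
P^n(\mathcal A_n)+\int G^n(\mathcal A_n^c)\,\Pi''(dG)\le Ce^{-cn}.
\]

\begin{definition}
\label{def:fd}
The alternative is \emph{finite-dimensional} if $\Pi=\Pi'+\Pi''$, where $\Pi''$ is remote and $\Pi'$ is the image under $m\mapsto P_m$ of a finite measure $\mu$ on a small ball, with $\mu(\{0\})=0$ and $0\in\operatorname{supp}\mu$.
\end{definition}

The two conditions on $\mu$ only restate~\eqref{eq:subexp}. An atom at $0$ keeps $P_e$ away from zero, and $P_e$ is exponentially small if $0\notin\operatorname{supp}\mu$. The converse is part of Theorem~\ref{th:point}. In particular, Definition~\ref{def:fd} covers every problem of the following two kinds that satisfies~\eqref{eq:subexp}.
\begin{enumerate}
\item $P=\mathcal N(0,\sigma^2)$ and $H_1$ is any isotropic process, meaning that ${\bf Y}^n$ is rotationally invariant for every $n$. Such a process is a scale mixture of IID Gaussian sequences~\cite{kingman}. Take $T(y)=(y^2/\sigma^2-1)/\sqrt2$. The energy test shows that the scales outside a neighborhood of $\sigma$ are remote.
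\item $\mathcal Y$ is finite, $P$ has full support and $H_1$ is any exchangeable process. Here de Finetti's theorem applies, the laws near $P$ form an exponential family, and the others are remote.
\end{enumerate}

\section{Main Results}
\label{sec:main}
All sums below start at an arbitrary fixed, sufficiently large index. Our main result is the following sum rule.

\begin{theorem}
\label{th:sum}
For every finite-dimensional alternative,
\begin{equation}
\sum_{i\le n}\frac{\rho_i}{i}\,\ln\frac1{P_F(i)}\;\sim\;\ln\frac1{P_e(n)}.\label{eq:sum}
\end{equation}
If in addition $E_n/\ln\ln n\to\infty$, then
\begin{equation}
\sum_{i\le n}\frac{\rho_i}{i}\;\sim\;\ln\ln\frac1{P_e(n)}.\label{eq:sum2}
\end{equation}
If $P_e(n)=n^{-c+o(1)}$ for some $c>0$, then $\rho_n\ln n$ has logarithmic mean one:
\begin{equation}
\frac1{\ln n}\sum_{i\le n}\frac{\rho_i\ln i}{i}\longrightarrow1.\label{eq:sum3}
\end{equation}
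\end{theorem}

The next theorem concerns individual values of $n$. For $a,b\ge0$ let
\[
\F(a,b)=\begin{cases}a,& b\le a,\\[2pt] (a+b)^2/(4b),& b>a,\end{cases}
\]
and let $A(r)=-\ln\mu\{|m|\le r\}$.

\begin{theorem}
\label{th:point}
For every finite-dimensional alternative, the following hold.
\begin{itemize}
\item[(a)] $E_n\sim\inf_{r>0}\F\big(A(r),nr^2/2\big)$, and~\eqref{eq:subexp} is satisfied.
\item[(b)] $\limsup\rho_n\le1$, and for every fixed $\lambda>1$,
\[
\frac{\ln(E_{\lfloor\lambda n\rfloor}/E_n)}{\ln\lambda}-\frac{\ln\lambda}4-o(1)
\;\le\;\rho_n\;\le\;
\frac{\ln(E_n/E_{\lfloor n/\lambda\rfloor})}{\ln\lambda}+\frac{\ln\lambda}4+o(1).
\]
\item[(c)] $\rho_n\to\varrho$ if and only if $E_n$ is regularly varying with index $\varrho$. In particular, $P_F=o(P_M)$ if and only if $E_n$ is slowly varying.
\end{itemize}
\end{theorem}

Part (a) is a Chernoff-type counterpart of the index of resolvability~\cite{barron}. In Appendix~\ref{app:smooth} we extend Theorem~\ref{th:sum} and parts (b) and (c) to smooth parametric families that are not exponential, as long as $E_n\le n^{1-\eps}$ for some $\eps>0$.

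The last theorem requires no parametric structure. Note that $\pi_0P_F/P_e=\rho_n/(1+\rho_n)$.

\begin{theorem}
\label{th:free}
Let $\mathcal Y$ be arbitrary. Suppose that $dG/dP\le B$ for $\Pi$-almost every $G$, and that~\eqref{eq:subexp} holds. Then, with $C_B=8(1+\ln B)$,
\[
\sum_{i\le n}\frac{E_i}{i}\,\frac{\pi_0P_F(i)}{P_e(i)}\le\big(C_B+o(1)\big)E_n,
\qquad
\sum_{i\le n}\frac{1}{i}\,\frac{\pi_0P_F(i)}{P_e(i)}\le\big(C_B+o(1)\big)\ln E_n.
\]
In particular, if $E_n=n^{o(1)}$, then $P_F=o(P_M)$ along a set of integers of logarithmic density one.
\end{theorem}

Some condition on the likelihood ratios is needed. Appendix~\ref{app:ex} gives an exchangeable alternative for which $P_F$ and $P_e$ are both $\Theta(1/n)$.

\subsection{Examples}
\begin{enumerate}
\item \emph{Polynomial errors.} If $A(r)\sim s\ln(1/r)$ with $s>0$, then $E_n\sim\frac s2\ln n$ and~\eqref{eq:sum3} applies. This includes every isotropic stable process of index less than $2$ (where $s=1$), as well as Cantor-type mixing measures. If $\rho_n\ln n$ converges, its limit must be $1$. For the Cauchy process, \cite[Th.~1]{fahs} gives $\rho_n\sim1/\ln n$, as required.

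\item \emph{The Beta-Binomial law.} The expressions in~\cite[App.~B]{fahs} would give the limit $\sqrt{2/\pi}$ instead. The discrepancy comes from a constant dropped in the threshold. The standardized threshold $z$ satisfies $z^2=\ln(2n/\pi)+o(1)$, so that $P_F\sim1/\sqrt{n\ln n}$, and the limit is again $1$.

\item \emph{Stretched exponential errors.} If $A(r)\sim cr^{-s}$ with $s>0$, the homogeneity of $\F$ gives $E_n\sim Cn^{s/(s+2)}$. Hence
\[
\rho_n\longrightarrow\frac{s}{s+2}.
\]
Every such $A$ is realized by an isotropic process, whose two errors are then of the same order. The inverse moment priors of~\cite{rossell}, which vanish like $\exp(-c|m|^{-2k})$, have $\rho_n\to k/(k+1)$.
\end{enumerate}

\section{Technical Proofs}
\label{sec:proofs}
We first replace the problem by one in which the sample size is a real variable. The derivative of the risk then becomes a flux through the decision boundary, and we compare this flux with the probability of false alarm.

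\subsection{Preliminaries}
Let $\Lambda_n$ be $\pi_1/\pi_0$ times the density with respect to $P^n$ of the absolutely continuous part of $Q_n$. The MAP detector compares $\Lambda_n$ with $1$, and
\[
R_n:=P_e(n)/\pi_0=\Ex\min(1,\Lambda_n).
\]
Until Section~\ref{sec:free} the alternative is finite-dimensional, and the factor $\pi_1/\pi_0$ is absorbed into $\mu$. By Chernoff's bound, the part of $\mu$ on $\{|m|>r\}$ is remote for every $r>0$. We may therefore take the support of $\mu$ as small as we wish, and its mass at most $1$.

The Legendre transform $I$ of $\psi$ is smooth near $0$, with $I(v)=|v|^2/2+O(|v|^3)$. By cutting off the remainder outside a small ball, we extend $I$ to $\Reals^d$ so that its third derivatives are bounded and its Hessian has eigenvalues in $[\frac12,2]$. We take $\mu$ to be supported where $I$ is unchanged. There, $\theta(m)=\nabla I(m)$, $|\theta|\le2|m|$ and $\psi(\theta)=\theta\cdot m-I(m)\ge0$.

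For real $t>0$, we use the variables $x=\sqrt t\,v$, $u=\sqrt t\,m$ and $w=x-u$, and define
\[
\Delta(x,u)=t\big[I(v)-I(m)-\nabla I(m)\cdot(v-m)\big],\qquad
\varphi_u(x)=(2\pi)^{-d/2}e^{-\Delta(x,u)}.
\]
Taylor's formula gives, with gradients taken in $x$,
\begin{gather}
\tfrac14|w|^2\le\Delta\le|w|^2,\qquad|\nabla\Delta|\le2|w|,\qquad
w\cdot\nabla\Delta=2\Delta+O\big(|w|^3/\sqrt t\big),\label{eq:glob}\\
\Delta=\big(\tfrac12+o(1)\big)|w|^2,\qquad\nabla\Delta=w+o(|w|)
\qquad\text{when }|x|+|u|=o(\sqrt t).\label{eq:loc}
\end{gather}
The \emph{continuous model} opposes $\varphi_0$ to $q=\int\varphi_u\,\mu(dm)$. Their ratio is
\[
\frac{q(x)}{\varphi_0(x)}=Z_t(v)=\int e^{t(\theta\cdot v-\psi(\theta))}\mu(dm).
\]
Let $K=\{x:q(x)<\varphi_0(x)\}$, and set
\[
\alpha=\int_{K^c}\varphi_0,\quad\beta=\int_Kq,\quad R=\alpha+\beta,\quad
\rho=\frac\alpha\beta,\quad E=\ln\frac1R,\quad\ell=\ln\frac1\alpha .
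\]
These are functions of $t$, and all limits are taken as $t\to\infty$. Note that
\begin{equation}
\ell=E+\ln(1+1/\rho),\qquad0\le\rho\ell-\rho E\le1.\label{eq:ell}
\end{equation}

The function $\ln Z_t$ is convex and $Z_t(0)\to0$. For large $t$, the set $K$ is thus an open convex neighborhood of $0$, with smooth boundary $\{q=\varphi_0\}$. We denote by $\nu$ its outer normal, by $dS$ its surface measure, and by $z$ the distance from $0$ to $K^c$. We have $Z_t(m)\to\infty$ at every $m\ne0$ in the support of $\mu$, and such points accumulate at $0$. Hence $z=o(\sqrt t)$.

\begin{lemma}
\label{lem:transfer}
Uniformly in $t\in[n,n+1]$, we have $P_F(n)\sim\alpha(t)$, $R_n\sim R(t)$ and $\rho_n\sim\rho(t)$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:transfer}. The remaining lemmas concern only the continuous model and do not use it.

\subsection{The Exponent and the Two Regimes}
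The function $\F$ is continuous, homogeneous of degree one and nondecreasing in each variable. It satisfies $\max\{a,(a+b)/4\}\le\F(a,b)\le a+b$ and
\begin{equation}
\F\big(a,\tfrac12|u|^2\big)=\min_x\max\big\{\tfrac12|x|^2,\;a+\tfrac12|x-u|^2\big\}.\label{eq:minimax}
\end{equation}
With $b=|u|^2/2$, the unique minimizer is $x=u$ if $b\le a$, and $x=\frac{a+b}{2b}u$ otherwise. Let $\kappa(a,b)=(b-a)_+/(a+b)$. Direct computation gives
\begin{equation}
\kappa=\frac{\partial\ln\F}{\partial\ln b}=\sqrt{1-\frac a\F},\qquad
0\le\frac{\partial\kappa}{\partial\ln b}\le\frac12\ \ (b\neq a),\qquad
x\cdot(u-x)=2\kappa\F\ \text{ at the minimizer.}\label{eq:kappa}
\end{equation}

We cut $\mu$ into shells according to mass. For $j\ge1$ let
\[
r_j=\inf\big\{r:\mu\{|m|\le r\}\ge e^{-j}\big\},
\]
and discard the finitely many $j$ for which $r_j=\infty$. Then $r_j>0$ and $r_j\downarrow0$. Let $j(m)$ be the least $j$ such that $r_j\le|m|$; inside integrals, $j$ stands for $j(m)$. The shell $\{j(m)=j\}$ has mass at most $e^{1-j}$, so that
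\begin{equation}
\int e^{(1-\eps)j}\,\mu(dm)<\infty\qquad\text{for every }\eps>0.\label{eq:shell}
\end{equation}
Put $b_j=tr_j^2/2$, $\F_j=\F(j,b_j)$, $\kappa_j=\kappa(j,b_j)$ and $\F_*=\min_j\F_j$. The bounds on $\F$ show that $\F_*\to\infty$ and $\F_*=o(t)$. Finally, the misses are described by the measure
\[
M(dm,dx)=\mathbf 1_K(x)\,\varphi_u(x)\,\mu(dm)\,dx,
\]
whose total mass is $\beta$.

\begin{lemma}
\label{lem:exp}
Fix $\eps>0$. The following hold.
\begin{itemize}
\item[(i)] $E\sim\F_*$.
\item[(ii)] $z\to\infty$, $\ell\sim z^2/2$, and $\int_{|x|>(1+\eps)z}|x|^2\varphi_0=o(\alpha)$.
\item[(iii)] Let $\G_\eps=\big\{(m,x):\max\{\frac12|x|^2,\,j+\frac12|w|^2\}\le(1+\eps)E\big\}$. Then
$\int_{\G_\eps^c}(1+|x|+|w|)^3\,dM=o(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
If $L\to\infty$ and $L=o(t)$, then
\begin{equation}
\int_{|x|^2/2\ge L}(1+|x|^2)\,\varphi_0\,dx
+\iint_{|x|^2/2\le L\le j+|w|^2/2}\varphi_u\,dx\,\mu(dm)\le e^{-(1-o(1))L}.\label{eq:tail}
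\end{equation}
Indeed, in the second region we have $j+\Delta\ge(1-o(1))L$, by~\eqref{eq:loc} if $|w|^2\le4L$ and by~\eqref{eq:glob} otherwise. For any $\eps'\in(0,1)$, the integrand is thus at most $e^{-(1-\eps'-o(1))L}e^{(1-\eps')j}e^{-\eps'\Delta}$, and~\eqref{eq:shell} applies. The first integral is treated in the same way, with $u=0$ and $j=0$.

(i) Take $L=\F_*$. Since $|u|^2/2\ge b_j$, formula~\eqref{eq:minimax} shows that $|x|^2/2<L$ forces $j+|w|^2/2\ge L$. Hence~\eqref{eq:tail} gives $R=\int\min(\varphi_0,q)\le e^{-(1-o(1))L}$.

Conversely, let $j$ attain $\F_*$. The ball $\{|u|^2/2\le b_j\}$ has radius at most $\sqrt{8L}$ and $\mu$-mass at least $e^{-j}$. It therefore contains the center $u_0$ of a unit ball of mass at least $cL^{-d/2}e^{-j}$. Let $x_0$ be the minimizer in~\eqref{eq:minimax} for $(j,u_0)$. On the unit ball around $x_0$, both $\varphi_0$ and $q$ are at least $e^{-(1+o(1))L}$, by~\eqref{eq:loc}.

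(ii) By convexity, $K^c$ contains a half-space at distance $z$ from $0$. This gives $\alpha\ge c\,e^{-(1+o(1))(z+2)^2/2}$. Since $\alpha\le R\to0$, it follows that $z\to\infty$. Now apply~\eqref{eq:tail} with $L=z^2/2$ and with $L=(1+\eps)^2z^2/2$.

(iii) The $x$-marginal of $M$ is at most $\varphi_0$. Thus~\eqref{eq:tail} with $L=(1+\eps)E$ gives $M(\G_\eps^c)\le R^{1+\eps-o(1)}$. Every moment of $|x|$ and of $|w|$ under $M$ is bounded in $t$, so the claim follows from H\"older's inequality.
\end{proof}

From now on we use the time $\tau=\ln t$, and a prime denotes $d/d\tau$. Let $k_j=\ln\F_j$ and $k=\min_jk_j$. By~\eqref{eq:kappa}, $k_j$ is convex, and its derivative $\kappa_j\in[0,1]$ is $\frac12$-Lipschitz. So $k$ is nondecreasing and $1$-Lipschitz, and $E\sim e^k$. We will distinguish a \emph{fast} regime, in which $k$ gains at least a fixed amount over a bounded interval, from a \emph{slow} regime, in which it does not. The next lemma provides one identity for each.

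\begin{lemma}
\label{lem:flux}
We have
\begin{equation}
\int_{\partial K}x\cdot\nu\,\varphi_0\,dS=(2+o(1))\,\alpha\ell=\int x\cdot(u-x)\,dM+o(RE).\label{eq:dil}
\end{equation}
Furthermore, $E'=O(E)$ and
\begin{equation}
E'=(1+o(1))\frac{\alpha\ell}R+\frac J{2R}+O\Big(\frac{E^{3/2}}{\sqrt t}\Big),
\qquad J=\int\!\!\int_{\partial K}(u-x)\cdot\nu\,\varphi_u\,dS\,\mu(dm).\label{eq:der}
\end{equation}
\end{lemma}

\begin{proof}
Apply the divergence theorem to $x\varphi_0$ on $K^c$ and to $xq$ on $K$. Both fields have Gaussian decay, and they agree on $\partial K$. Therefore
\[
\int_{\partial K}x\cdot\nu\,\varphi_0\,dS
=\int_{K^c}\big(x\cdot\nabla\Delta(x,0)-d\big)\varphi_0
=\int\big(d-x\cdot\nabla\Delta\big)\,dM.
\]
Equation~\eqref{eq:dil} follows from~\eqref{eq:glob}, \eqref{eq:loc} and parts (ii) and (iii) of Lemma~\ref{lem:exp}.

Next, write $R=\int t^{d/2}\min(\varphi_0,q)\,dv$. For fixed $v$ and $m$, the function $\Delta$ is linear in $t$. The set $\{q=\varphi_0\}$ is null, so dominated convergence gives
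\[
-R'=\int_{K^c}\Big(\Delta(x,0)-\frac d2\Big)\varphi_0+\int\Big(\Delta-\frac d2\Big)dM.
\]
The first term is $(1+o(1))\alpha\ell$. Both terms are $O(RE)$, by~\eqref{eq:ell} and Lemma~\ref{lem:exp}(iii). Finally, \eqref{eq:glob} implies
\[
\Big(\Delta-\frac d2\Big)\varphi_u=\frac12\dv\big((u-x)\varphi_u\big)+O\Big(\frac{|w|^3}{\sqrt t}\Big)\varphi_u.
\]
Since $\int|w|^3dM=O(RE^{3/2})$, the divergence theorem yields~\eqref{eq:der}.
\end{proof}

\subsection{The Pointwise Law; Proof}
\begin{lemma}
\label{lem:point}
We have $\rho\le1+o(1)$ and, for every fixed $h>0$,
\[
\frac{k(\tau+h)-k(\tau)}h-\frac h4-o(1)\le\rho\le\frac{k(\tau)-k(\tau-h)}h+\frac h4+o(1).
\]
\end{lemma}

\begin{proof}
Let $\eps\to0$ so slowly that Lemma~\ref{lem:exp}(iii) remains true. On $\G_\eps$,
\begin{equation}
\F_*\le\F_j\le\F\big(j,\tfrac12|u|^2\big)\le\max\big\{\tfrac12|x|^2,\,j+\tfrac12|w|^2\big\}\le(1+o(1))\F_*.\label{eq:chain}
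\end{equation}
We claim that $x\cdot(u-x)=(2\kappa_j+o(1))E$ uniformly on $\G_\eps$. The vector $(j/E,\,b_j/E,\,u/\sqrt E,\,x/\sqrt E)$ is bounded there. Let $(a,b,\bar u,\bar x)$ be one of its limit points. By~\eqref{eq:chain}, $\F(a,b)=\F(a,|\bar u|^2/2)=1$, and $\bar x$ is the minimizer in~\eqref{eq:minimax} for $(a,\bar u)$. Then~\eqref{eq:kappa} gives $\bar x\cdot(\bar u-\bar x)=2\sqrt{1-a}=2\kappa(a,b)$, which proves the claim.

Inserting the claim in~\eqref{eq:dil} and using~\eqref{eq:ell}, we obtain
\[
\alpha=\int_{\G_\eps}\kappa_j\,dM+o(R).
\]
As $\kappa_j\le1$, this implies $\rho\le1+o(1)$, and hence $M(\G_\eps)\sim\beta$. Up to $o(1)$, therefore, $\rho$ is an average of slopes $\kappa_j$ over indices for which $k_j(\tau)\le k(\tau)+o(1)$. For such indices,
\[
k(\tau\pm h)\le k_j(\tau\pm h)\le k(\tau)\pm h\kappa_j+h^2/4+o(1).
\]
Averaging these inequalities completes the proof.
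\end{proof}

Integrate the bounds of Lemma~\ref{lem:point} over $[s,s+y]$. Since $k$ is $1$-Lipschitz, both integrate to $k(s+y)-k(s)+O(h)+o(1)$. As $h$ is arbitrary,
\begin{equation}
\int_s^{s+y}\rho\,d\tau=k(s+y)-k(s)+o(1)\qquad\text{as }s\to\infty,\text{ uniformly in }y\in[0,1].\label{eq:window}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:point}]
We have $A(r_j)\le j$, and $r_j\le r$ for $j=\lfloor A(r)\rfloor+1$. Since $\F$ is $1$-Lipschitz in $a$, the infimum in (a) is within $1$ of $\F_*$. Our normalization of $\mu$ changes that infimum by $O(1)$ only, because radii bounded away from $0$ give values of order at least $n$. So (a) follows from Lemmas~\ref{lem:transfer} and~\ref{lem:exp}(i). Part (b) follows from Lemmas~\ref{lem:transfer} and~\ref{lem:point} with $h=\ln\lambda$.

If $E_n$ is regularly varying with index $\varrho$, letting $n\to\infty$ and then $\lambda\downarrow1$ in (b) gives $\rho_n\to\varrho$. Conversely, if $\rho_n\to\varrho$, then~\eqref{eq:window} gives $k(s+y)-k(s)\to\varrho y$, which is regular variation.
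\end{proof}

\subsection{The Sum Rule; Proof}
The error in~\eqref{eq:window} is additive. This is sufficient in the fast regime, but it says nothing about the size of $\rho$ when $\rho\to0$. In the slow regime we need a multiplicative estimate, with a remainder that is integrable in time.

\begin{lemma}
\label{lem:slow}
Fix $\delta\in(0,1)$, and let $\gamma=\delta^2/10$ and $\eta=\gamma/4$. There is an integrable function $\omega(\tau)$ such that, for all large $\tau$ with $k(\tau)-k(\tau-1)\le\eta$,
\[
|E'-\rho\ell|\le3\delta\,\rho\ell+\omega(\tau)+CE^{3/2}/\sqrt t.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:point} with $h=2\sqrt\eta<1$ gives $\rho\le\sqrt\eta+o(1)\le\delta$. Since $\alpha/R=\rho/(1+\rho)$, it suffices by~\eqref{eq:der} to prove that
\begin{equation}
\int\!\!\int_{\partial K}|w|\,\varphi_u\,dS\,\mu(dm)\le3\delta\,\alpha\ell+R\,\omega(\tau).\label{eq:goal}
\end{equation}
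We use two consequences of convexity. The part of $\partial K$ inside any ball of radius $s$ has area at most $Cs^{d-1}$. Also, $x\cdot\nu\ge z$ on $\partial K$, so that~\eqref{eq:dil} gives
\begin{equation}
z\int_{\partial K}\varphi_0\,dS\le(2+o(1))\,\alpha\ell.\label{eq:area}
\end{equation}
We split the integral in~\eqref{eq:goal} into five parts, each of which excludes the earlier ones.

\emph{1) $|w|\le\delta z$.} Since $q=\varphi_0$ on $\partial K$, this part is at most $(2+o(1))\delta\alpha\ell$ by~\eqref{eq:area}.

\emph{2) $|w|>3z$ or $|x|>3z$.} When $|w|>3z$, use $\varphi_u\le e^{-|w|^2/4}$. Otherwise, use $|w|\le3z$ and $q=\varphi_0\le e^{-|x|^2/4}$. Summing the area bound over annuli shows that this part is $O(z^de^{-9z^2/4})=o(\alpha)$.

In the remaining parts, $|x|\le3z$, $\delta z<|w|\le3z$ and $|u|\le6z$.

\emph{3) $|u|\le1/z$.} Here $\varphi_u/\varphi_0\le e^{2|u||x|}\le e^6$, and the $\mu$-mass of these points tends to $0$. This part is $o(\alpha\ell)$ by~\eqref{eq:area}.

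\emph{4) $j\ge(1-\gamma)E$.} For each $m$, the surface integral is at most $Cz^de^{-\delta^2z^2/4}$. We have $\delta^2z^2/4\sim5\gamma\ell\ge5\gamma E$ and $1/z<|u|\le6z$. For large $\tau$, the surface integral is therefore at most
\[
\frac{e^{-2\gamma E}}{6z}\le\min\big(|u|,|u|^{-1}\big)\,R\,e^{(1-2\gamma)E}
\le\min\big(|u|,|u|^{-1}\big)\,R\,e^{(1-\gamma)j}.
\]
So this part is at most $R\,\omega_1(\tau)$, where
\[
\omega_1(\tau)=\int\min\big(|u|,|u|^{-1}\big)\,e^{(1-\gamma)j}\,\mu(dm).
\]
Since $|u|=e^{\tau/2}|m|$, we have $\int\omega_1\,d\tau=4\int e^{(1-\gamma)j}d\mu$, which is finite by~\eqref{eq:shell}.

\emph{5) $j<(1-\gamma)E$.} Let $q_j(x)$ be the contribution to $q(x)$ of the points of shell $j$ with $|u|\le6z$. On $\partial K$ we have both $q_j\le\varphi_0$ and $q_j\le e^{1-j}\sup_u\varphi_u$, the supremum being over those points. By~\eqref{eq:minimax}, either $|x|^2/2\ge\F_j$, or $j+|w|^2/2\ge\F_j$ throughout the shell. In either case, \eqref{eq:loc} gives $q_j\le e^{-(1-o(1))\F_j}$, uniformly in $j$ and in $|x|\le3z$. We also have $q_j\le e^{-z^2/4}$, and an arbitrarily small power of this bound absorbs the factor $Cz^d$ coming from $|w|\,dS$. This part is thus at most
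\begin{equation}
\sum_{j<(1-\gamma)E}e^{-(1-o(1))\F_j}.\label{eq:heavy}
\end{equation}
We now use the hypothesis on $\tau$. It gives $\F_j(\tau-1)\ge e^{-\eta}\F_*(\tau)$, so by~\eqref{eq:kappa},
\[
1-\kappa_j(\tau-1)^2=\frac j{\F_j(\tau-1)}\le(1-\gamma)e^\eta+o(1)\le1-\frac\gamma2 .
\]
The convexity of $k_j$ then yields
\[
k_j(\tau)\ge k_j(\tau-1)+\sqrt{\gamma/2}\ge k(\tau)-\eta+\sqrt{\gamma/2}\ge k(\tau)+\gamma.
\]
Hence $E\le(e^{-\gamma}+o(1))\F_j$, and each term of~\eqref{eq:heavy} is at most $R\,e^{-\gamma\F_j/2}$. Moreover $b_j>j\ge1$, because $\kappa_j>0$. So~\eqref{eq:heavy} is at most $R\,\omega_2(\tau)$, where
\[
\omega_2(\tau)=\sum_je^{-\gamma(j+b_j)/8}\,\mathbf 1\{b_j\ge1\},\qquad
\int\omega_2\,d\tau=\sum_je^{-\gamma j/8}\int_1^\infty e^{-\gamma b/8}\,\frac{db}b<\infty.
\]
Adding the five parts proves~\eqref{eq:goal} with $\omega=\omega_1+\omega_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sum}]
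Fix $\delta\in(0,\frac13)$ and a large integer $\tau_0$, and let $V(\tau)=\int_{\tau_0}^\tau\rho\ell$. Divide $[\tau_0,\tau]$ into intervals $[i,i+1]$, the last of which may be incomplete. Call such an interval slow if $k(i+1)-k(i-1)\le\eta$, and fast otherwise.

Consider first the fast intervals. By~\eqref{eq:ell}, $\rho\ell=\rho e^k+o(e^k)$. Integrating by parts against the weight $e^k$ and using~\eqref{eq:window}, we get
\[
\int_i^{i+y}(\rho\ell-E')\,d\tau=o\big(e^{k(i)}\big)\qquad\text{uniformly in }y\in[0,1].
\]
On a fast interval, $(1-e^{-\eta})e^{k(i)}\le e^{k(i+1)}-e^{k(i-1)}$. By telescoping, the sum of $e^{k(i)}$ over the fast intervals is $O(e^{k(\tau)})$. These intervals therefore contribute $o(E(\tau))$ to $\int(\rho\ell-E')$.

On the slow intervals, Lemma~\ref{lem:slow} applies at every point. To control its last term, integrate by parts:
\[
\int_{\tau_0}^\tau\F_*^{3/2}e^{-s/2}\,ds\le C+3\int_{\tau_0}^\tau\big(\F_*e^{-s}\big)^{1/2}\,d\F_*=o\big(\F_*(\tau)\big),
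\]
because $\F_*=o(t)$ and $\F_*\uparrow\infty$. Altogether, $|V-E|\le3\delta V+o(E)$. Since $\delta$ is arbitrary, $V\sim E$. By Lemma~\ref{lem:transfer}, the $i$-th term of~\eqref{eq:sum} is equivalent to $\int_i^{i+1}\rho\ell\,dt/t$. This proves~\eqref{eq:sum}.

Suppose now that $E_n/\ln\ln n\to\infty$. We have
\[
\ln\frac1{P_F(i)}=E_i+\ln\pi_0+\ln(1+1/\rho_i).
\]
Given $\eps>0$, either $\ln(1+1/\rho_i)\le\eps E_i$, or else
$\rho_i\ln(1+1/\rho_i)\le\sqrt{\rho_i}\le(e^{\eps E_i}-1)^{-1/2}$.
The series $\sum_ie^{-\eps E_i/2}/i$ converges. Thus~\eqref{eq:sum} implies
\[
V_n:=\sum_{i\le n}\frac{\rho_iE_i}i\sim E_n .
\]
When $E_n\sim c\ln n$, this is~\eqref{eq:sum3}. In general $\rho_i/i\to0$, so that $\rho_i/i\sim(V_i-V_{i-1})/V_i\sim\ln(V_i/V_{i-1})$. Summing over $i$ gives~\eqref{eq:sum2}.
\end{proof}

\subsection{Arbitrary Dimension; Proof}
\label{sec:free}
We bound the decrease of the risk from below by an entropy. The idea is borrowed from the proofs of sharp thresholds by logarithmic Sobolev inequalities~\cite{rossignol}. For bounded $f\ge0$, let $\Ent f=\Ex f\ln f-\Ex f\ln\Ex f$. We use three standard facts~\cite[Ch.~4]{blm}:
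\begin{enumerate}
\item Under a product measure, $\Ent f\le\sum_i\Ex\Ent_if$, where $\Ent_i$ acts on the $i$-th coordinate alone.
\item $\Ent f\le\Ex[f\ln(f/s)-f+s]$ for every constant $s>0$.
\item $\Ent f\ge\Ex[fg]$ whenever $\Ex e^g\le1$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Let $U_n=\Lambda_n/(1+\Lambda_n)$ and $N_n=\Ex U_n$, so that $R_n/2\le N_n\le R_n$. The sequence $\Lambda_n$ is a martingale with $\Lambda_n\le B\Lambda_{n-1}$, and hence $U_n\le BU_{n-1}$. The martingale property gives
\[
N_{n-1}-N_n=\Ex\frac{(\Lambda_n-\Lambda_{n-1})^2}{(1+\Lambda_{n-1})^2(1+\Lambda_n)}\ge\Ex(U_n-U_{n-1})^2.
\]
By Taylor's formula at $y=1$, we have $y^2\ln y^2-y^2+1\le2(1+\ln B)(y-1)^2$ on $[0,B]$. The function $U_n$ is symmetric in the observations. Facts 1 and 2, the latter applied conditionally with $s=U_{n-1}^2$, therefore give
\begin{equation}
\Ent U_n^2\le n\,\Ex\Ent_nU_n^2\le2(1+\ln B)\,n\,(N_{n-1}-N_n).\label{eq:ent}
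\end{equation}
(Where $U_{n-1}=0$, we have $U_n=0$ and there is no contribution.)

For a lower bound, take $n$ so large that $R_n<\frac14$. The event $\{U_n\ge\frac12\}$ has probability $p\in[P_F(n),R_n]$. The event $\{U_n\le2R_n\}$ is disjoint from it and has probability at least $\frac12$. Let $e^g$ equal $1/(4R_n)$ on the first event, $1-p/(2R_n)$ on the second, and $1$ elsewhere. Then $\Ex e^g\le1$, and $g\ge-p/R_n$ on the second event. Fact 3 gives
\[
\Ent U_n^2\ge\frac p4\ln\frac1{4R_n}-4pR_n\ge\Big(\frac14-o(1)\Big)P_F(n)E_n.
\]
Together with~\eqref{eq:ent}, this shows that
\[
y_n:=\frac{E_n}n\,\frac{P_F(n)}{R_n}\le\big(C_B+o(1)\big)\Big(\frac{N_{n-1}}{N_n}-1\Big).
\]
Let $L_n=\ln(1/N_n)$, which is nondecreasing and equivalent to $E_n$. Since $y_n\le E_n/n\to0$, the last display implies $y_n\le(C_B+o(1))(L_n-L_{n-1})$. Summing proves the first inequality of the theorem. The second follows on dividing by $E_n$ before summing, because $(L_n-L_{n-1})/L_n\le\ln(L_n/L_{n-1})$. If $E_n=n^{o(1)}$, the second sum is $o(\ln n)$, which gives the last assertion.
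\end{proof}

\section{Conclusion}
\label{sec:con}
For finite-dimensional exchangeable alternatives, the imbalance between the two Bayesian errors is governed by the growth of the error exponent. The factor $\ln n$ of the Cauchy problem accompanies, on average, every polynomial rate, while faster subexponential rates can restore errors of the same order. Two points are left open:
\begin{enumerate}
\item When $\rho_n\to0$, Theorem~\ref{th:sum} determines its size only on average. We have not characterized the mixing measures for which $\rho_n\ln n$ converges.
\item Theorem~\ref{th:free} is one-sided, and we do not claim that $C_B$ is optimal. We do not know whether it can be replaced by $1$, the finite-dimensional value.
\end{enumerate}

\appendices
\section{Passage to the Continuous Model}
\label{app:transfer}
We prove Lemma~\ref{lem:transfer}. Let $\bar T=\frac1n\sum_iT(Y_i)$, $X=\sqrt n\,\bar T$ and $p_t(v)=(t/2\pi)^{d/2}e^{-tI(v)}$. Until the last step, $t=n$.

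\subsection{A Local Estimate}
For every $\eps>0$ there is an $h>0$ such that, for all small $r>0$ and all large $n$,
\begin{equation}
(1-\eps)\int_{\mathcal C}p_n\le P^n(\bar T\in\mathcal C)\le(1+\eps)\int_{\mathcal C}p_n\label{eq:llt}
\end{equation}
for every coordinate cube $\mathcal C$ of side $h/n$ whose center $v$ satisfies $|v|\le r$. The argument is Fourier smoothing, as in~\cite{stone}. Taking $h$ large makes any assumption about lattices unnecessary.

Let $\xi=n(\bar T-v)$. Then $dP^n/dP_v^n=e^{-nI(v)-\theta(v)\cdot\xi}$. On the cube, both $\theta(v)\cdot\xi$ and the oscillation of $\ln p_n$ are $O(rh+h^2/n)$. So it suffices to show that $P_v^n(\xi/h\in[-\frac12,\frac12)^d)$ is within a factor $1\pm\eps/2$ of $h^d(2\pi n)^{-d/2}$.

There are continuous integrable functions $g^-\le\mathbf 1_{[-1/2,1/2)}\le g^+$ whose Fourier transforms have compact support and whose integrals are arbitrarily close to $1$~\cite{vaaler}. The functions
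\[
f^+(y)=\prod_ig^+(y_i),\qquad f^-(y)=f^+(y)-\sum_i(g^+-g^-)(y_i)\prod_{l\ne i}g^+(y_l)
\]
have the same properties with respect to the unit cube. Let $\chi_v$ be the characteristic function of $T-v$ under $P_v$. For $f=f^\pm$,
\[
\int f(\xi/h)\,dP_v^n=\Big(\frac h{2\pi}\Big)^d\int\hat f(hs)\,\chi_v(s)^n\,ds.
\]
Since third moments are locally bounded, there is an $s_0>0$ such that $|\chi_v(s)|\le e^{-|s|^2/4}$ for $|s|\le s_0$ and all small $v$. Choose $h$ so that $\hat f(hs)=0$ for $|s|>s_0$. Rescale $s$ by $\sqrt n$. By dominated convergence, the right side is $h^d(2\pi n)^{-d/2}(\int f+o(1))$ as $n\to\infty$ and $v\to0$ jointly. This proves~\eqref{eq:llt}.

We now tile $\Reals^d$ by such cubes. Those centered outside $\{|v|\le r\}$ have total mass $O(e^{-cn})$ in both models. This is negligible, because $R\ge\alpha=e^{-o(n)}$.

\subsection{The Two Errors}
If $\lambda=1+o(z^{-2})$, then $\varphi_0(\lambda x)\sim\varphi_0(x)$ uniformly on $|x|\le3z$, by~\eqref{eq:glob}. The region $|x|>3z$ contributes $o(\alpha)$. A change of variables thus gives
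\begin{equation}
\int_{(\lambda K)^c}\varphi_0\sim\alpha.\label{eq:stab}
\end{equation}
The convex set $K$ contains the open ball of radius $z$. Hence a cube of side $h/\sqrt n$ that meets $(\lambda K)^c$ lies in $((\lambda-\epsilon_n)K)^c$, where $\epsilon_n=2h\sqrt d/(z\sqrt n)=o(z^{-2})$. Combining~\eqref{eq:llt} with~\eqref{eq:stab}, and letting $\eps\to0$, we get
\begin{equation}
P^n(X\notin\lambda K)\sim\alpha\qquad\text{whenever }\lambda=1+o(z^{-2}).\label{eq:stab2}
\end{equation}

We also have $\Ex\min(1,Z_n(\bar T))\sim R$. Indeed, deleting the part of $\mu$ on $\{|m|>r\}$ changes both sides by $O(e^{-cn})$, by remoteness on the left and by~\eqref{eq:glob} on the right. After this deletion, $\ln Z_n$ oscillates by $O(rh)$ on each cube, and~\eqref{eq:llt} applies with $r$ as small as we wish.

The difference $\Lambda_n-Z_n(\bar T)\ge0$ comes from a remote measure, so $\Ex\min(1,\Lambda_n-Z_n(\bar T))=O(e^{-cn})$. By Markov's inequality, for large $n$,
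\begin{equation}
P^n\big(|\Lambda_n-Z_n(\bar T)|>n^{-2}Z_n(\bar T)+\zeta_n\big)\le\zeta_n\label{eq:close}
\end{equation}
with $\zeta_n=e^{-cn}$. (The term $n^{-2}Z_n$ is included for use in Appendix~\ref{app:smooth}.)

For large $n$ we have $\ln Z_n(0)\le-1$. By convexity, $\ln Z_n(\bar T)\le-1/n$ when $X\in(1-\frac1n)K$, and $\ln Z_n(\bar T)\ge1/n$ when $X\notin(1+\frac1n)K$. Outside the event in~\eqref{eq:close}, the MAP detector therefore decides $H_0$ in the first case and $H_1$ in the second. Since $1/n=o(z^{-2})$, we conclude from~\eqref{eq:stab2} and~\eqref{eq:close} that
\begin{equation}
P_F(n)=(1+o(1))\alpha(n)+O(\zeta_n),\qquad R_n=(1+o(1))R(n)+O(\zeta_n).\label{eq:final}
\end{equation}
Here $\zeta_n=o(\alpha(n))$, so both relations are equivalences.

\subsection{Non-Integer Times}
Let $t\in[n,n+1]$. Since $E'=O(E)=o(n)$, we have $R(t)\sim R(n)$. Next, $Z_t(nv/t)\le Z_n(v)$ because $\psi\ge0$, and $Z_t(v)\ge Z_n(v)^{t/n}$ because $\mu$ has mass at most $1$. Therefore
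\[
\tfrac nt\{Z_n<1\}\subset\{Z_t<1\}\subset\{Z_n<1\}.
\]
For large $n$, $p_t\le2p_n$ everywhere, and $p_t\sim p_n$ uniformly on $|v|\le3z/\sqrt n$. So~\eqref{eq:stab} gives $\alpha(t)\sim\alpha(n)$. Finally, $\rho_n=P_F(n)/(R_n-P_F(n))$, and $\alpha\le(\frac12+o(1))R$ by Lemma~\ref{lem:point}. Hence $\rho_n\sim\rho(t)$.\hfill$\square$

\section{Smooth Parametric Families}
\label{app:smooth}
Let $\{G_\vartheta\}$ be indexed by a ball around $0$ in $\Reals^p$, with $G_0=P$ and with nonsingular Fisher information at $0$. Assume that $l(\vartheta,y)=\ln\frac{dG_\vartheta}{dP}(y)$ is $C^\infty$ in $\vartheta$. Assume also that, for each derivative $\partial l$ of any positive order, $\sup_\vartheta|\partial l(\vartheta,Y)|$ has a finite exponential moment under $P$.

\begin{proposition}
Suppose that, for each $r>0$, the restriction of $\Pi$ to the complement of $\{G_\vartheta:|\vartheta|\le r\}$ is remote. If $E_n\to\infty$ and $E_n\le n^{1-\eps}$ for some $\eps\in(0,1)$ and all large $n$, then Theorem~\ref{th:sum} and parts (b) and (c) of Theorem~\ref{th:point} hold.
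\end{proposition}

\begin{proof}
We approximate the family by a curved exponential family. This is possible because $\mu$ is allowed to be singular.

Fix an integer $s\ge16/\eps$. Let the components of $T$ be an orthonormal basis in $L^2(P)$ of the span of the centered derivatives of $l$ at $0$ of orders $1$ to $s$. Taylor's formula and the identity $\Ex e^l=1$ give
\[
l(\vartheta,y)=\theta(\vartheta)\cdot T(y)-\psi(\theta(\vartheta))+O\big(|\vartheta|^{s+1}W(y)\big),
\]
where $W\ge1$ has a finite exponential moment. The Fisher information being nonsingular, $|\theta(\vartheta)|=\Theta(|\vartheta|)$ near $0$. Let $\mu$ be the image under $\vartheta\mapsto m=\nabla\psi(\theta(\vartheta))$ of the part of $\Pi$ with $|\vartheta|\le r$, for a small $r$. The assumptions on $E_n$ imply $\mu(\{0\})=0$ and $0\in\operatorname{supp}\mu$.

For $|\vartheta|\le n^{-\eps/4}$, the log-likelihoods of $G_\vartheta^n$ and $P_m^n$ differ by $O(n^{-3})$ on the event $\sum_iW(Y_i)\le Cn$. This event has probability $1-O(e^{-cn})$.

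For $n^{-\eps/4}<|\vartheta|\le r$, under both $G_\vartheta$ and $P_m$, the statistic $T$ has a mean of norm at least $c_0|\vartheta|$, for some $c_0>0$, and a uniformly bounded exponential moment. By Bernstein's inequality, the test $|\bar T|\ge c_0n^{-\eps/4}/2$ separates all these laws from $P$ with errors $O(\exp(-cn^{1-\eps/2}))$.

It follows that~\eqref{eq:close}, and hence~\eqref{eq:final}, hold with $\zeta_n=\exp(-cn^{1-\eps/2})$. As $R_n\ge\exp(-n^{1-\eps})$, we get $R_n\sim R(n)$ and $\rho_n=\rho(n)+o(1)$. Since $y\ln(1/y)$ is $\frac12$-H\"older on $[0,1]$, we also get
\[
\rho_n\ln\frac1{P_F(n)}=(1+o(1))\,\rho(n)\ell(n)+O\big(\sqrt{\zeta_n}/R_n\big).
\]
The last term is summable, so the conclusions carry over from the continuous model as before.
\end{proof}

\section{Polynomial Errors without Asymmetry; an Example}
\label{app:ex}
Let $\mathcal Y=\{0,1,2,\dots\}$ and $\pi_0=\pi_1$. Let $P(l)=4^{-l}/3$ for $l\ge1$, with the remaining mass at $0$. For $l\ge1$, let $\Pi$ give weight $2^{-l}$ to
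\[
G_l=(1-2^{-l})P+2^{-l}\delta_l .
\]

For $n\ge2$, choose $l$ with $n\le2^l<2n$. If the symbol $l$ is observed, then
\[
\Lambda_n\ge2^{-l}\cdot3\cdot2^l\,(1-1/n)^{n-1}\ge3/e>1.
\]
Hence $P_F(n)\ge nP(l)/2\ge1/(24n)$.

For an upper bound, $R_n\le\sum_l\Ex\min(1,2^{-l}\,dG_l^n/dP^n)$. We bound the $l$-th term by testing whether the symbol $l$ occurs at least $s=\lceil n2^{-l-1}\rceil$ times. Under $P$, this has probability at most $(enP(l)/s)^s\le2^{1-l}(e/3)^s$. Under $G_l$, it fails with probability at most $\exp(-n2^{-l}/8)$. Therefore
\[
R_n\le C\sum_{l\ge1}2^{-l}e^{-cn2^{-l}}=O(1/n).
\]
Thus $P_F$ and $P_e$ are both $\Theta(1/n)$, and the conclusions of Theorem~\ref{th:free} fail for every constant in place of $C_B$.

\end{document}
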